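# BEST WORST-CASE PROBABILITIES OF CONVERGING TO A SOLUTION FROM INSIDE THE FEASIBLE REGION FOR HÖLDER PROBLEMS WITH STOCHASTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study simulation optimization with stochastic constraints on a cube, assuming Hölder continuous objective and constraint functions, noise of bounded variance, and strictly feasible points of nearly optimal value. For such problems, random search can almost surely produce estimates that are eventually feasible and whose objective values tend to the optimum. We ask with what probability the estimates themselves can also be made to converge. The best probability that an algorithm can guarantee is $1/(1+1/2+\dots+1/k)$ over problems with exactly $k$ optimal solutions, and $2/(k+1)$ over problems with at most $k$. More generally, we determine all guarantees that depend on the number, assumed finite, of optimal solutions that are not limits of strictly feasible points. One family of random search algorithms attains these guarantees. No algorithm does better, even on infinitely differentiable problems evaluated without noise.

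## 1 INTRODUCTION

This paper determines how reliably an algorithm can settle on one optimal solution while remaining feasible. We work with the problem

$$
\begin{aligned}
&\underset{\theta\in\Theta}{\text{Maximize}}\quad f(\theta)=E[h(\theta,X)]\\
&\text{subject to}\quad g_j(\theta)=E[h_j(\theta,Y_j)]\le b_j,\quad j\in\mathscr C,
\end{aligned}\tag{1}
$$

where $\Theta=[0,1]^s$, the index set $\mathscr C$ is finite and nonempty, and the expectations are estimated by simulation. Let $f^*$ be the optimal value and let $\theta_i^*$ be an algorithm's $i$th estimate of an optimal solution. We distinguish two events:

$$
\begin{aligned}
E_{\rm val}&=\{\theta_i^*\text{ is feasible for all large }i\text{, and }f(\theta_i^*)\to f^*\},\\
E_{\rm pt}&=\{\theta_i^*\text{ is feasible for all large }i\text{, and }\theta_i^*\text{ converges to an optimal solution}\}.
\end{aligned}
$$

Hu and Andradóttir (2014) give conditions under which their Adaptive Search with Discarding and Penalization (ASDP) method has $P(E_{\rm val})=1$. They call this convergence from inside the feasible region. For continuous functions we have $E_{\rm pt}\subseteq E_{\rm val}$, with equality if the optimal solution is unique. With several optimal solutions, $E_{\rm val}$ allows the recommendation to jump between distant designs forever. Moreover, the interiority assumption for ASDP requires only *one* optimal solution to be a limit of strictly feasible points, and the algorithm is not told which. We ask how large $P(E_{\rm pt})$ can be made under that assumption, and at what cost to $P(E_{\rm val})$.

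When there are no stochastic constraints, almost sure convergence of noisy random search has been studied by, among others, Andradóttir and Prudius (2010) and Zhou and Spall (2026). When stochastic constraints are present and the decision set is discrete, Park and Kim (2015) handle active constraints through a penalty with memory. When the decision set is continuous, Jin, Gao, and Lam (2026) obtain finite-time stationarity bounds, and Felice, Shashaani, and Roberts (2026) obtain first-order conditions along a subsequence. In pure exploration for bandits, Degenne and Koolen (2019) prevent oscillation among finitely many correct answers by ordering the answers in advance. We know of no earlier work that determines the best attainable probability of $E_{\rm pt}$.

We determine it under the assumptions listed in the abstract. Write $H_k=1+1/2+\dots+1/k$. If the number of optimal solutions is known to lie between $k$ and $k'$, the largest probability of $E_{\rm pt}$ that can be guaranteed is

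$$
\frac{1}{H_k+(k'-k)/2}.\tag{2}
$$

This follows from a more general result. We construct a method called Search with Randomized Discarding (SRD), and show that a suitable choice of its parameters matches the worst-case guarantees of any given algorithm. It does so for both events, and simultaneously for every finite number of optimal solutions that cannot be approached through strictly feasible points.

The closest ideas come from outside simulation. The basic obstruction resembles the task of naming, in the limit, a symbol that occurs infinitely often in a sequence. That task has no deterministic solution; see Brattka, Gherardi, and Marcone (2012). SRD uses the identification by enumeration of Gold (1967). Our converse repeatedly applies a probabilistic form of the locking argument of Blum and Blum (1975), and relies on Baire category as Dembo and Peres (1994) do for hypothesis testing. Pitt (1989) found sharp probability thresholds for inductive inference, and $H_k$ arises from a similar elimination of candidates in randomized paging (Fiat et al. 1991). Our proofs use none of the theorems in these papers.

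Section 2 describes SRD. Section 3 proves its guarantees and their optimality. Section 4 evaluates the resulting formulas, and Section 5 concludes.

## 2 THE SRD ALGORITHM

We first fix notation. Let $\|\cdot\|$ be the maximum norm and $G=\max_{j\in\mathscr C}(g_j-b_j)$. Let $\Theta_S=\{\theta\in\Theta:G(\theta)<0\}$ be the set of strictly feasible points and $\Theta^*$ the set of optimal solutions. An optimal solution is *accessible* if it lies in the closure of $\Theta_S$, and *inaccessible* otherwise.

SRD has two inputs: a lower bound $k\ge1$ on the number of optimal solutions, and a probability distribution $w$ on $\{0,1,2,\dots\}\cup\{\infty\}$. It draws a number $e$ from $w$, tries to locate and discard $e$ inaccessible solutions, and then moves toward a randomly chosen remaining solution.

**Estimates.** In iteration $i$, a point $\theta_i$ is sampled uniformly from $\Theta$, and each point of $\Theta_i=\{\theta_1,\dots,\theta_i\}$ is brought up to $i^5$ observations. Let $\hat f_i$ and $\hat g_{j,i}$ be the sample means, and put $\hat G_i=\max_j(\hat g_{j,i}-b_j)$. Let $L_i$ be the least positive integer $L$ such that

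$$
|\varphi(\theta)-\varphi(\theta')|\le L\|\theta-\theta'\|^{1/L}+2/i
\quad\text{for all }\theta,\theta'\in\Theta_i,\ \varphi\in\{\hat f_i,\hat G_i\}.\tag{3}
$$

Let $\rho_i$ be the largest distance from a point of $\Theta$ to $\Theta_i$, and put $\xi_i=L_i\rho_i^{1/L_i}+2/i$. Define

$$
F_i=\{\theta\in\Theta_i:\hat G_i(\theta)<-1/i\},\qquad y_i=\max_{\theta\in F_i}\hat f_i(\theta),
$$

with $\max\emptyset=-\infty$. Finally, let $\Gamma_i$ consist of the points of $\Theta$ at distance at most $\rho_i$ from some $\theta\in\Theta_i$ with $\hat G_i(\theta)\le\xi_i$ and $\hat f_i(\theta)\ge y_i-\xi_i$. Thus $F_i$ estimates $\Theta_S$ from within, and $\Gamma_i$ estimates $\Theta^*$ from without.

**Cells.** Draw $\tau$ uniformly from $[-1,0]^s$. The root cell is $\tau+[0,2]^s\supseteq\Theta$. Each cell is bisected into two closed children, with the coordinate directions used cyclically. A *branch* is an infinite sequence of cells starting at the root, each a child of its predecessor. It shrinks to a single point. For a cell $Q$, let $Q^+$ be the open box with the same center and twice the side lengths. Each cell has a *preferred* child, chosen once by an independent fair coin.

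**Plans.** For $e<\infty$, put $m=\max(k-e,1)$. A *plan* consists of a depth, $e$ distinct *discarded* cells of that depth, and a partition of the other cells of that depth into $m$ nonempty numbered *groups*. Fix an enumeration of these countably many plans. A plan *fits* a pair of sets $(A,F)$ if

- every discarded cell $Q$ meets $A$ and satisfies $Q^+\cap F=\emptyset$, and
- every group contains a cell that meets $A$.

**Walks.** Consider a closed set $A$ and a group containing a cell that meets $A$. A branch is *admissible* if it passes through a cell of the group and its point lies in $A$. A cell is *live* if it lies on an admissible branch. Whether a given cell is live depends only on which of finitely many fixed cells meet $A$.

The *walk* for $A$ and this group starts at the root. It moves to the preferred child if that child is live, and to the other child otherwise. Every live cell has a live child and $A$ is closed, so the walk is an admissible branch.

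**Algorithm 1** Search with Randomized Discarding (SRD).

1. Independently draw $e$ from $w$, the shift $\tau$, and the preferred children. If $e<\infty$, also draw $\ell$ uniformly from $\{1,\dots,m\}$.
2. For $i=1,2,\dots$:
   1. Sample $\theta_i$, collect the observations, and compute $F_i$, $y_i$, and $\Gamma_i$.
   2. If $F_i=\emptyset$, let $\theta_i^*=\theta_i$.
   3. Otherwise, if $e=\infty$ or none of the first $i$ plans fits $(\Gamma_i,F_i)$, let $\theta_i^*$ maximize $\hat f_i$ over $F_i$.
   4. Otherwise, let $n_i$ be the index of the first plan that fits. Let $z_i$ be the center of the depth-$i$ cell on the walk for $\Gamma_i$ and group $\ell$ of that plan. Let $\theta_i^*$ be a point nearest to $z_i$ in $\{\theta\in F_i:\hat f_i(\theta)\ge y_i-1/n_i\}$.

## 3 CONVERGENCE ANALYSIS

This section gives the guarantees of Algorithm 1 and shows that they cannot be improved. We use three assumptions.

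**Assumption 1** Conditionally on everything that precedes it, a simulation run at $\theta$ returns unbiased observations of $f(\theta)$ and $g_j(\theta)$, $j\in\mathscr C$, with variances at most a constant $R<\infty$.

**Assumption 2** The functions $f$ and $g_j$, $j\in\mathscr C$, are Hölder continuous on $\Theta$.

**Assumption 3** For every $\varepsilon>0$, some $\theta\in\Theta_S$ satisfies $f(\theta)>f^*-\varepsilon$.

The algorithm does not know $R$ or the Hölder constants and exponents. Given Assumption 2, Assumption 3 says that at least one optimal solution is accessible. It is then equivalent to Assumption 3 of Hu and Andradóttir (2014) for uniform sampling with every point accepted.

For a fixed $k\ge1$ and integers $t,d\ge0$, define

$$
q_t=\frac1{\max(k-t,2)},\qquad
\alpha_d(w)=\sum_{e=0}^d w_e\prod_{t=e}^{d-1}(1-q_t),\qquad
\beta_d(w)=\alpha_d(w)+1-\sum_{e=0}^d w_e .
$$

These quantities satisfy

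$$
\alpha_0=w_0,\qquad \alpha_{d+1}=w_{d+1}+(1-q_d)\alpha_d,\qquad \beta_d=1-\sum_{t<d}q_t\alpha_t.\tag{4}
$$

**Theorem 1** Suppose that Assumptions 1–3 hold and that (1) has at least $k$ optimal solutions, possibly infinitely many, of which exactly $d<\infty$ are inaccessible. Then SRD with inputs $k$ and $w$ satisfies
$$P(E_{\rm pt})\ge\alpha_d(w)\qquad\text{and}\qquad P(E_{\rm val})\ge\beta_d(w).$$

For the converse, an *algorithm* is any sequence of measurable rules that choose the next query point and the current estimate from a random seed and the earlier answers. An answer may contain the exact values of all functions and all their derivatives at the query point. This model covers simulation with additive noise of any fixed law, since the noise can be generated from the seed.

**Theorem 2** Fix $s\ge1$, $k\ge1$, $D\in\{0,1,\dots\}\cup\{\infty\}$, and numbers $p_d,v_d\in[0,1]$ for the integers $0\le d\le D$. Consider the problems with one constraint and $C^\infty$ functions that satisfy Assumption 3 and whose number of optimal solutions is finite and between $k$ and $\max(k,D+1)$. Suppose that, for each $d$, an algorithm satisfies
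$$P(E_{\rm pt})\ge p_d\qquad\text{and}\qquad P(E_{\rm val})\ge v_d$$
on every such problem with exactly $d$ inaccessible solutions. Then there is a single distribution $w$ with $p_d\le\alpha_d(w)$ and $v_d\le\beta_d(w)$ for all these $d$.

In the following corollaries, problems satisfy Assumptions 2 and 3. The noise is additive and independent across runs, with any fixed law of mean zero and finite variance. Zero noise is allowed.

**Corollary 1** Let $k\ge1$, $D<\infty$, $S=\sum_{t<D}q_t$, and $0\le p\le v\le1$. Over the problems with at least $k$ optimal solutions, at most $D$ of them inaccessible, one can guarantee $P(E_{\rm pt})\ge p$ and $P(E_{\rm val})\ge v$ if and only if
$$v+Sp\le1.$$
The same criterion holds over the problems with between $k$ and $k'$ optimal solutions, with $S=H_k-1+(k'-k)/2$. In that case, the largest possible $p$ is (2).

**Corollary 2** Let $p_0,p_1,\dots\in[0,1]$ satisfy $p_{d+1}\ge p_d/2$. A single algorithm can guarantee $P(E_{\rm pt})\ge p_d$ on all problems with exactly $d$ inaccessible solutions, for every finite $d$, if and only if $\sum_d p_d\le2$.

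Note that SRD with $k=1$ and $w_0=1$ has $P(E_{\rm pt})=1$ whenever all optimal solutions are accessible. By Theorem 2 and (4), no algorithm with this property can guarantee even $E_{\rm val}$ with probability above $1/2$ when one solution is inaccessible.

We begin the proofs with the behavior of the estimated sets.

**Lemma 1** Under Assumptions 1–3, the following hold almost surely.

(a) For all large $i$, the errors of $\hat f_i$ and $\hat G_i$ on $\Theta_i$ are at most $1/i$, $F_i\subseteq\Theta_S$, and $\Theta^*\subseteq\Gamma_i$.

(b) Every relatively open subset of $\Theta$ that meets $\Theta_S$ contains a point that belongs to $F_i$ for all large $i$. Moreover, $y_i\to f^*$.

(c) Every closed set disjoint from $\Theta^*$ is disjoint from $\Gamma_i$ for all large $i$.

*Proof.* By Chebyshev's inequality, the probability that some sample mean in iteration $i$ errs by more than $1/i$ is at most $(|\mathscr C|+1)R/i^2$. The Borel–Cantelli lemma gives the error bound in (a). Hence $F_i\subseteq\Theta_S$ and $y_i\le f^*+1/i$ eventually. The sampled points are almost surely dense, so $\rho_i\to0$.

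By Assumption 2, there is a least positive integer $L$ such that $f$ and $G$ both have modulus of continuity $Lr^{1/L}$. This $L$ eventually satisfies (3). For each smaller integer, some pair of points strictly violates the modulus, and by density so does some pair of sampled points. That pair eventually violates (3). Thus $L_i=L$ eventually, and $\xi_i\to0$.

For large $i$ and any $z\in\Theta^*$, a sampled point $\theta$ within $\rho_i$ of $z$ satisfies $\hat G_i(\theta)\le\xi_i$ and
$$\hat f_i(\theta)\ge f^*-L\rho_i^{1/L}-1/i\ge y_i-\xi_i.$$
This completes (a).

An open set as in (b) contains a sampled point with $G<0$, and this point eventually belongs to $F_i$. Applying this to $\{f>f^*-\varepsilon\}$ gives $y_i\to f^*$.

Finally, any subsequential limit of points $x_i\in\Gamma_i$ satisfies $G\le0$ and $f\ge f^*$, and so lies in $\Theta^*$. Compactness gives (c). ∎

**Proof of Theorem 1:** Almost surely, the conclusions of Lemma 1 hold and none of the $d$ inaccessible solutions lies on the boundary of a cell. We work on this event. Each inaccessible solution is then the point of exactly one branch.

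Call a plan *correct* if it fits $(\Theta^*,\Theta_S)$. Fix a cell $Q$. By Lemma 1, for all large $i$,

$$
Q\cap\Gamma_i\ne\emptyset\iff Q\cap\Theta^*\ne\emptyset,
\qquad
Q^+\cap F_i\ne\emptyset\iff Q^+\cap\Theta_S\ne\emptyset.\tag{5}
$$

Thus, for all large $i$, a given plan fits $(\Gamma_i,F_i)$ if and only if it is correct. Each discarded cell of a correct plan contains an inaccessible solution and no accessible one.

*The case $e>d$.* No plan is correct, since distinct discarded cells would contain distinct inaccessible solutions. Hence $n_i\to\infty$ along the iterations in which a plan is used, if there are infinitely many. It follows that $\theta_i^*\in F_i$ eventually and $\hat f_i(\theta_i^*)\ge y_i-o(1)$. By Lemma 1, $E_{\rm val}$ occurs.

*The case $e\le d$.* There are at least $\max(k,d+1)\ge e+m$ optimal solutions. Choose $e$ inaccessible solutions and $m$ other optimal solutions. At a sufficiently large depth, no cell contains two of these points, and the cells $Q$ containing the first $e$ satisfy $Q^+\cap\Theta_S=\emptyset$. Hence a correct plan exists.

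Therefore $n_i$ eventually equals the index $n$ of the first correct plan. This plan depends only on the problem, $e$, and $\tau$. By (5), every finite initial segment of the walk for $\Gamma_i$ and group $\ell$ eventually agrees with that of the walk for $\Theta^*$ and group $\ell$. Thus $z_i\to z$, where $z\in\Theta^*$ is the point of the latter walk.

Suppose that $z$ is accessible. For every $\delta>0$, the relatively open set
$$\{\theta\in\Theta:\|\theta-z\|<\delta,\ f(\theta)>f^*-1/(2n)\}$$
meets $\Theta_S$. By Lemma 1, it contains a point that, for all large $i$, lies in $F_i$ and has estimated objective value at least $y_i-1/n$. Hence $\limsup_i\|\theta_i^*-z_i\|\le\delta$. Since $\delta$ is arbitrary, $E_{\rm pt}$ occurs.

It remains to bound the probability that $z$ is accessible, given $e$ and $\tau$. Call an admissible branch of a group *good* if its point is accessible, and *bad* otherwise. Every group has an admissible branch, and some group has a good one. Together, the groups have at most $r=d-e$ bad branches.

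If a group has a good branch and at most $t$ bad ones, then its walk is good with probability at least $2^{-t}$. To see this, fix a good branch. The bad branches leave it at no more than $t$ cells. If each of these cells prefers its child on the good branch, the walk cannot follow any bad branch.

If $r<m$, at least $m-r$ groups have no bad branch, so $z$ is accessible with probability at least $(m-r)/m$. If $r\ge m$, either some group has no bad branch, or a group with a good branch has at most $r-m+1$ bad ones. In both situations the probability is at least $2^{-(r-m+1)}/m$.

Since $q_{e+t}=1/\max(m-t,2)$, the bound obtained for either range of $r$ equals $\prod_{t=e}^{d-1}(1-q_t)$. Averaging over $e$ gives $P(E_{\rm pt})\ge\alpha_d(w)$. Adding the case $e>d$ gives $P(E_{\rm val})\ge\beta_d(w)$. ∎

We next construct the problems needed for Theorem 2. Their optimal solutions lie in a random Cantor set that the algorithm almost surely never hits.

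A *word* is a finite binary sequence, and a *path* is an infinite one. Two words are *comparable* if one is a prefix of the other. Fix four disjoint closed subcubes of equal size in the interior of $\Theta$. Fix also a $C^\infty$ function $\psi:\mathbb R^s\to[0,1]$ that is supported in $\Theta$ and equals one on these subcubes.

Put $B_\emptyset=\Theta$. Given a cube $B_u$, rescale the four subcubes into it. Let $(B_{u0},B_{u1})$ be a uniformly random ordered pair of distinct ones, chosen independently for each word $u$. We call these choices the *placement*. Incomparable words have disjoint cubes.

Let $\Lambda_n=\bigcup_{|u|=n}B_u$ and $\Lambda=\bigcap_n\Lambda_n$. Each path $\zeta$ determines a point $z(\zeta)\in\Lambda$, which is interior to $B_u$ for every prefix $u$ of $\zeta$. Let $\psi_u$ be $\psi$ rescaled to $B_u$, and set

$$
\gamma=\sum_{n\ge0}\frac1{n!}\Big(1-\sum_{|u|=n}\psi_u\Big).
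$$

Then $\gamma\ge0$, with equality exactly on $\Lambda$. For a pair $x=(I,J)$ of sets of words, consider the problem of maximizing $f_x$ subject to $g_x\le0$, where

$$
f_x=-\gamma-\sum_{u\in I}\frac{\psi_u}{|u|!},\qquad
g_x=\gamma-\sum_{u\in J}\frac{\psi_u}{|u|!}.\tag{6}
$$

Derivatives of $\psi_u$ of any fixed order grow at most exponentially in $|u|$, and cubes of the same level are disjoint. Hence these functions are $C^\infty$.

We give the space of pairs $x$ the product topology, which is compact and metrizable. Fix an algorithm, and let $P_x$ denote probability over both its seed and the independent placement when it runs on (6). We may assume that it also queries each of its estimates.

**Lemma 2** For every $x$, $P_x$-almost surely no estimate lies in $\Lambda$. Moreover, for every finite set $U$ of words and every $n$, the function
$$
x\longmapsto P_x\Big(\theta_i^*\in\bigcup_{u\in U}B_u\text{ for all }i\ge n\Big)
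$$
is upper semicontinuous.

*Proof.* Let $\mathscr G_n$ be the $\sigma$-field generated by the seed and the cubes $B_u$ with $|u|\le n$. Each of the four subcubes of a cube is selected with probability $1/2$. Hence a $\mathscr G_n$-measurable point lies in $\Lambda_{n+a}$ with conditional probability at most $2^{-a}$.

Outside the closed set $\Lambda_n$, all $\psi_u$ with $|u|\ge n$ vanish. The answer to a query there is therefore determined by the cubes of words shorter than $n$ and by the membership of those words in $I$ and $J$.

Fix an integer $a\ge1$. Let $\Omega_t$ be the event that, for each $r\le t$, the $r$th query lies outside $\Lambda_{ra}$. By induction, $\Omega_t\in\mathscr G_{ta}$, and on $\Omega_t$ the first $t+1$ queries are $\mathscr G_{ta}$-measurable. The same induction shows that this event and these queries depend on $x$ only through words shorter than $ta$. Consequently $P_x(\Omega_t\setminus\Omega_{t+1})\le2^{-a}$, and so $P_x(\Omega_t)\ge1-t2^{-a}$. Letting $a\to\infty$ proves the first claim.

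Now suppose that $x$ and $x'$ agree on words shorter than $ta$. With the same seed and placement, their first $t$ queries coincide with probability at least $1-t2^{-a}$. Thus the displayed probability is continuous in $x$ when $i$ is restricted to a finite range $n\le i\le n'$. Its infimum over $n'$ is upper semicontinuous. ∎

Let $K$ be a finite nonempty set of paths and $N$ a finite set of words. A path in $K$ is *blocked* if it has a prefix in $N$, and *free* otherwise. Let $T(K,N)$ be the closed set of pairs $(I,J)$ such that

- no word of $I\cup J$ is a prefix of a path in $K$, and
- no word of $J$ is comparable with a word of $N$.

Call $x\in T(K,N)$ *regular* if every path outside $K$ has a prefix in $I$, and every prefix of every free path has an extension in $J$.

**Lemma 3** The regular pairs form a dense $G_\delta$ subset of $T(K,N)$. For regular $x$ and every placement, the optimal solutions of (6) are the points $z(\zeta)$, $\zeta\in K$, and $z(\zeta)$ is accessible exactly when $\zeta$ is free. Moreover, $P_x$-almost surely on $E_{\rm val}$, every limit point of the estimates is $z(\zeta)$ for a free path $\zeta$.

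*Proof.* Regularity is the conjunction of countably many conditions of two kinds.

The first kind concerns a word $u$ that is not a prefix of any path in $K$. It requires every path through $u$ to have a prefix in $I$. This condition is open by compactness of the set of paths through $u$. It is dense because we may add to $I$ all extensions of $u$ of one arbitrarily large length.

The second kind requires a given prefix of a free path $\zeta$ to have an extension in $J$. This condition is open. It is dense because we may add to $J$ an arbitrarily long word that agrees with $\zeta$ except in its last letter. If long enough, this word is not a prefix of a path in $K$ and is not comparable with a word of $N$. Baire's theorem now gives the first claim.

For regular $x$, we have $f_x\le0$, with equality exactly at the points $z(\zeta)$, $\zeta\in K$. At these points $g_x=0$, so they are the optimal solutions.

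If $\zeta$ is free, the cube of each prefix of $\zeta$ contains a point $z(\zeta')$ whose path has a prefix in $J$. There $g_x<0$, so $z(\zeta)$ is accessible.

If $\zeta$ has a prefix $u\in N$, then $g_x=\gamma\ge0$ on $B_u$. Thus $z(\zeta)$ is inaccessible, and every feasible point of $B_u$ lies in $\Lambda$. On $E_{\rm val}$ all limit points are optimal, and Lemma 2 almost surely excludes those with blocked paths. ∎

**Proof of Theorem 2:** We will successively find cubes in which the algorithm remains forever with a certain probability, and then make the solutions in those cubes inaccessible.

We use two operations. Suppose that an open set $O$ meets $T(K,N)$. By truncation, $O\cap T(K,N)$ contains a pair $(I,J)$ with $I$ and $J$ finite. For $\zeta\in K$, we may

- *block* $\zeta$, by adding a sufficiently long prefix of $\zeta$ to $N$, or
- *split* $\zeta$, by adding to $K$ a new path that shares a sufficiently long prefix with $\zeta$.

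Either operation can only shrink $T(K,N)$. If the prefix is longer than all words of $I\cup J$, the new set still contains $(I,J)$, and so still meets $O$.

Define numbers by $M_0=0$ and

$$
W_d=\max_{e\le d}(M_e+p_e),\qquad M_{d+1}=(1-q_d)M_d+q_dW_d.\tag{7}
$$

Let $e(d)$ be the largest index attaining the maximum. It is nondecreasing in $d$. Put $e(-1)=0$.

Fix $\varepsilon>0$. For each finite $d\le D$, we construct a *stage $d$* with the following components.

1. A set $K$ of $\max(k,d+1)$ paths, of which $d$ are *marked* and denoted by $\zeta_0,\dots,\zeta_{d-1}$.
2. Words $u_0,\dots,u_{d-1}$ such that $\zeta_t$ is the only path of $K$ through $u_t$.
3. A set $N$ consisting of one prefix of $\zeta_t$ that extends $u_t$, for each $t<e(d-1)$.
4. An open set $O$ that meets $T(K,N)$ and satisfies

$$
P_x(A_t)\ge M_t-t\varepsilon\quad\text{for all }t\le d\text{ and }x\in O\cap T(K,N).\tag{8}
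$$

Here $A_t$ is the event that $\theta_i^*\in B_{u_0}\cup\dots\cup B_{u_{t-1}}$ for all large $i$, and $A_0=\emptyset$.

For stage $0$, take any $k$ paths, let $N=\emptyset$, and let $O$ be the whole space.

Given stage $d<D$, put $e=e(d)$. Block further marked paths, using prefixes that extend their words $u_t$, so that exactly $\zeta_0,\dots,\zeta_{e-1}$ are blocked. If there is only one unmarked path, split it, using a common prefix longer than all the $u_t$. These operations preserve (8). There are now $1/q_d$ unmarked paths, and $|K|=\max(k,d+2)$.

For each unmarked $\zeta$, choose a prefix $u(\zeta)$ shared by no other path of $K$. Let $A(\zeta)$ be the event that the estimates eventually remain in $B_{u(\zeta)}$. All the cubes $B_{u_t}$ and $B_{u(\zeta)}$ are pairwise disjoint.

Let $x\in O\cap T(K,N)$ be regular. By Lemma 3, the hypothesis of the theorem applies for every placement, with exactly $e$ inaccessible solutions. Averaging over placements gives $P_x(E_{\rm pt})\ge p_e$. Lemma 3 also shows that, up to null sets, $E_{\rm pt}$ is disjoint from $A_e$, and both events are contained in $A_d\cup\bigcup_\zeta A(\zeta)$. Hence

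$$
P_x(A_d)+\sum_{\zeta\text{ unmarked}}P_x(A(\zeta))\ge M_e-e\varepsilon+p_e\ge W_d-d\varepsilon.
$$

The sum has $1/q_d$ terms. Therefore some unmarked $\zeta$ satisfies

$$
P_x(A_d)+P_x(A(\zeta))\ge(1-q_d)P_x(A_d)+q_d(W_d-d\varepsilon)\ge M_{d+1}-d\varepsilon.
$$

The events $A_d$ and $A(\zeta)$ are disjoint. It follows that, for some $n$, the pair $x$ belongs to

$$
Z(\zeta,n)=\Big\{x':P_{x'}\Big(\theta_i^*\in B_{u(\zeta)}\cup\bigcup_{t<d}B_{u_t}\text{ for all }i\ge n\Big)\ge M_{d+1}-(d+1)\varepsilon\Big\}.
$$

These countably many sets are closed by Lemma 2, and they cover a dense $G_\delta$ subset of $O\cap T(K,N)$. By Baire's theorem, some $Z(\zeta,n)$ contains a nonempty set $O'\cap T(K,N)$ with $O'\subseteq O$ open. Mark $\zeta_d=\zeta$, put $u_d=u(\zeta)$, and replace $O$ by $O'$. This gives stage $d+1$. The new bound in (8) holds for all pairs in $O'\cap T(K,N)$, regular or not, so it survives later blocking and splitting.

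Now take any stage $d$, block all its marked paths, and choose a regular $x$ in the resulting set $O\cap T(K,N)$. The corresponding problems have $\max(k,d+1)$ optimal solutions, exactly $d$ of them inaccessible. By Lemma 3, $E_{\rm val}$ and $A_d$ are disjoint up to a null set. Hence

$$
\max(p_d,v_d)\le P_x(E_{\rm val})\le1-M_d+d\varepsilon.
$$

Since $M_d$ does not depend on $\varepsilon$, we obtain $\max(p_d,v_d)\le1-M_d$ for all finite $d\le D$. In particular, $0\le W_0\le W_1\le\dots\le1$.

Set $w_0=W_0$ and $w_d=W_d-W_{d-1}$ for finite $1\le d\le D$, and put the remaining mass at $\infty$. By (7), the numbers $W_d-M_d$ satisfy the recursion for $\alpha_d$ in (4). Therefore

$$
\alpha_d(w)=W_d-M_d\ge p_d,\qquad \beta_d(w)=1-M_d\ge v_d.\qquad∎
$$

**Proof of Corollary 1:** Theorem 2 extends to any number of constraints by repeating the constraint in (6). If the guarantees are possible, that theorem gives a distribution $w$ with $\alpha_d(w)\ge p$ for $d\le D$ and $\beta_D(w)\ge v$. By (4), $v\le1-Sp$.

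Conversely, suppose that $v+Sp\le1$. Set $w_0=p$ and $w_d=pq_{d-1}$ for $1\le d\le D$. These weights sum to $p+Sp\le1$, and we put the remaining mass at $\infty$. By (4), $\alpha_d=p$ and $\beta_d\ge1-Sp\ge v$ for $d\le D$, so Theorem 1 gives the guarantees.

For problems with between $k$ and $k'$ optimal solutions, Assumption 3 allows at most $k'-1$ inaccessible ones. Both theorems then apply with $D=k'-1$, and $\sum_{t<k'-1}q_t=H_k-1+(k'-k)/2$. Taking $v=p$ gives (2). ∎

**Proof of Corollary 2:** Take $k=1$, so that every $q_t$ equals $1/2$. If the guarantees are possible, Theorem 2 and (4) give $\frac12\sum_{t<d}p_t\le1-\beta_d\le1$ for every $d$.

Conversely, the weights $w_0=p_0$ and $w_{d+1}=p_{d+1}-p_d/2$ are nonnegative and sum to $\frac12\sum_dp_d\le1$. With the remaining mass at $\infty$, they give $\alpha_d=p_d$, and Theorem 1 applies. ∎

## 4 NUMERICAL ANALYSIS

This section evaluates the guarantees of Corollary 1. The values are computed from the formulas and are not simulation results. They depend on neither the dimension nor the noise variance.

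Table 1: Largest probability of $E_{\rm pt}$ that can be guaranteed under Assumptions 1–3.

| $k$ | 1 | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|---|
| Exactly $k$ optimal solutions | 1 | 0.667 | 0.545 | 0.480 | 0.438 | 0.341 | 0.193 |
| At most $k$ optimal solutions | 1 | 0.667 | 0.500 | 0.400 | 0.333 | 0.182 | 0.020 |

The rows first differ at three solutions. With exactly three, SRD uses the lower bound $3$ and the weights $(w_0,w_1,w_2)=(6/11,2/11,3/11)$. With at most three, it uses the lower bound $1$ and the weights $(1/2,1/4,1/4)$.

The proofs explain the widening gap. When the number of solutions is known, the algorithm can spread its choice evenly over them, and successive inaccessible solutions cost it the fractions $1/k,1/(k-1),\dots,1/2$ of its success probability. When only an upper bound is known, what appears to be one solution may split into two at a finer scale. Each inaccessible solution can then cost one half.

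Corollary 1 also quantifies the trade-off between the two events. With exactly two optimal solutions, requiring $P(E_{\rm val})\ge0.95$ limits the guaranteed probability of $E_{\rm pt}$ to $0.10$. Requiring $P(E_{\rm val})=1$, as in the guarantee for ASDP, leaves no positive guarantee for $E_{\rm pt}$.

## 5 CONCLUSION

For Hölder continuous problems on a cube, with bounded noise variance and strictly feasible near-optimal points, we have determined how reliably eventually feasible estimates can be made to converge to one optimal solution. The best guaranteed probability is $1/H_k$ with exactly $k$ optimal solutions and $2/(k+1)$ with at most $k$. SRD attains these values and the full trade-off with convergence in objective value. Exact function values and derivatives do not improve them.

These are worst-case asymptotic results. The problems in the converse are smooth but degenerate at their optimal solutions, and SRD is designed to show attainability, with no claim of computational efficiency. We have not treated convergence rates or functions that are merely continuous.
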